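# The Biological Oja's Rule Learns From Every Stream of Firing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biological version of Oja's rule is a local Hebbian rule for principal component analysis (PCA). Its known convergence guarantees assume random inputs from a fixed distribution, and its normalized variant was recently shown to have linear regret on worst-case streams. These results allow inputs of either sign, although the inputs of a neuron are firing rates.

In this work, we show that on nonnegative inputs the rule needs no randomness at all. On every stream in $\mathbb R^n_{\ge0}$ whose best fixed direction captures energy at most $L$, its regret is at most $\sqrt{2L\log n}+\frac12\log n$, and the leading constant is optimal among all algorithms. We also find the exact boundary of this phenomenon: on a convex cone of inputs other than a line, the rule has no regret if and only if no two inputs form an obtuse angle. The main tool is a Golden–Thompson-type inequality for arbitrarily many rank-one matrices. We further show that spontaneous firing gives continual learning at a constant learning rate, and that on nonnegative inputs each synapse may have its own learning rate. The last statement is false for the normalized variant.

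## 1 Introduction

The signals that reach a sensory neuron are far from independent samples. Consecutive scenes resemble each other, the environment changes, and an animal chooses where to look according to what it has learned. A theory of synaptic plasticity should therefore say what happens when the order of the inputs is arbitrary.

Oja's rule [Oja82] is the standard model of a neuron that learns a principal component. Chou and Wang [CW20] proved the first convergence rate for its biological version, together with a guarantee that holds for all time. They interpret the input coordinates as firing rates and analyze independent samples from the unit sphere. That analysis does not use the fact that a firing rate cannot be negative. We show that this fact can take the place of independence.

**Theorem 1.1 (informal).** *On every stream of nonnegative inputs, the biological Oja's rule captures as much energy as the top principal component in hindsight, up to an optimal lower-order term. The same holds on every cone of inputs that contains no obtuse angle. It fails on every other convex cone, lines excepted.*

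Section 1.1 sets up the problem and Section 1.2 presents the results. Section 1.3 explains the ideas of the proofs, and Section 1.4 compares with the literature.

### 1.1 Biological Oja's rule and online PCA

Throughout, the inputs $x_1,x_2,\ldots\in\mathbb R^n$ satisfy $\|x_t\|\le1$, and $n\ge2$.

**Definition 1.2 (Biological Oja's rule).** Given a unit vector $w_0$ and a learning rate $\eta\in(0,0.1]$, let
$$
y_t=\langle x_t,w_{t-1}\rangle,\qquad w_t=w_{t-1}+\eta y_t(x_t-y_tw_{t-1}).
$$

Following [CW20], we call the normalized update $w_t\propto(I+\eta x_tx_t^\top)w_{t-1}$ the *ML Oja's rule*.

**Online PCA.** An arbitrary stream has no covariance matrix. The standard benchmark is instead the best fixed direction in hindsight.

**Problem 1.3 (Online PCA).** At time $t$ the learner gains $q_t=\langle x_t,w_{t-1}\rangle^2/\|w_{t-1}\|^2$. For an interval $J$ of times, let
$$
\Lambda_J=\lambda_{\max}\Big(\sum_{t\in J}x_tx_t^\top\Big),\qquad \mathrm{Reg}_J=\Lambda_J-\sum_{t\in J}q_t .
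$$
The goal is to keep the regret $\mathrm{Reg}_J$ small. We write $\Lambda_T$ and $\mathrm{Reg}_T$ when $J=\{1,\dots,T\}$.

**Previous works: Failure on signed inputs.** On unrestricted inputs every deterministic learner fails, because the next input can be orthogonal to its weights. Garber [Gar23] conjectured that a random start does not rescue the ML Oja's rule, even if the stream is fixed in advance. Zheng [Zhe26] proved this conjecture. These constructions use inputs with negative coordinates, which leads to the following question.

> **Question:** Can Oja's rule be defeated by actual firing rates? More generally, on which sets of inputs does it learn regardless of their order?

### 1.2 Our results

**Theorem 1.4 (No regret on firing rates).** *Let $L\ge50\log n$, $\eta=\sqrt{(\log n)/(2L)}$ and $w_0=\mathbf 1/\sqrt n$. For every stream of nonnegative inputs with $\Lambda_T\le L$,*
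$$
\mathrm{Reg}_T\le\sqrt{2L\log n}+\tfrac12\log n .
$$

Since $\Lambda_T\le T$, one may take $L=T$. The guarantee is deterministic, so the inputs may depend on the current weights. No learner, even a randomized one with unlimited memory, can improve the constant $\sqrt2$.

The property behind Theorem 1.4 is geometric.

**Definition 1.5 (Acute sets and margins).** A set $X\subseteq\mathbb R^n$ is *acute* if $\langle x,x'\rangle\ge0$ for all $x,x'\in X$. A vector $w\neq0$ has *margin* $\alpha\in(0,1]$ on $X$ if $\langle w,x\rangle\ge\alpha\|w\|\|x\|$ for all $x\in X$.

Theorem 1.4 holds on every acute set, with a starting vector that depends only on the set. This is strictly more general, since some acute sets do not embed isometrically in a nonnegative orthant of any dimension [BS03]. Conversely, a cone that opens even slightly beyond $90^\circ$ contains a periodic stream with linear regret from every starting vector (Theorem 4.1).

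**Biological perspectives.** Two further results concern how a real neuron could use the rule.

- *Continual learning.* Suppose every input neuron fires spontaneously, in the sense that $x_{t,i}\ge\sigma\|x_t\|$ for some small $\sigma>0$. Then the regret bound holds on every interval, with $\log(1/\sigma)$ in place of $\frac12\log n$. The weights also approach the top eigenspace of each new environment, in a time that does not depend on the neuron's age (Theorem 4.2). Without such an assumption, this time can grow linearly with age.
- *No shared learning rate.* On nonnegative inputs the rule still has no regret when each synapse has its own learning rate (Theorem 4.3). The ML Oja's rule has linear regret already when two rates differ by a factor of two. Thus the truncation that makes Oja's rule local also makes it more robust.

### 1.3 Technical overview

**Insight 1: Reduction to a matrix product.** Up to a scalar, each biological update is a multiplication by $\exp(\theta_tx_tx_t^\top)$, where $\theta_t\approx\eta$ depends on the trajectory. The total gain is essentially $1/\eta$ times the logarithmic growth of $w_0$ under these matrices. A deterministic lower bound on the product is unaffected by the dependence of $\theta_t$ on the trajectory. The bound we need is
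$$
\big\|e^{z_mz_m^\top}\cdots e^{z_1z_1^\top}\big\|\ \ge\ \exp\lambda_{\max}\Big(\sum_iz_iz_i^\top\Big).\tag{1.1}
$$
For two factors this is the operator-norm form of the Golden–Thompson inequality. For more factors it is false in general. We prove it for acute vectors.

**Insight 2: Forgetting the order of time.** The output of the linear dynamic solves an integral equation in which earlier inputs influence later ones. We assign each time a *height*, the logarithm of the ratio between this output and the output of the best direction. Because the Gram matrix of the inputs is entrywise nonnegative, we can replace the time-ordered kernel by a symmetric function of the heights. Because the Gram matrix is positive semidefinite, the heights must then fill a long interval. This forces exponential growth.

**Insight 3: An entropy for nonnegative inputs.** Unequal learning rates destroy the matrix product. For nonnegative inputs we use instead a relative entropy between squared weight vectors. It is a sum over synapses, so each term can be divided by its own learning rate.

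### 1.4 Related works

**Oja's rule on random inputs.** Besides [CW20], recent works on the ML Oja's rule give gap-free rates [GKTY26], time-uniform bounds [PRS25, BR26], and rates for Markovian data [KS23]. They allow signed inputs but require a fixed underlying covariance matrix. Our assumptions are incomparable with theirs.

**Oja's rule on worst-case inputs.** The closest works are [Gar23] and [Zhe26]. Garber bounds the regret when the input matrices share eigenvectors, and we follow his use of the growth of the unnormalized iterate. Commuting rank-one matrices come from vectors that are pairwise orthogonal or parallel. Such vectors are acute after sign changes, which do not affect the rule. Our converse adapts Zheng's idea of a cycle of three noncommuting blocks to an arbitrary non-acute cone and to the biological rule. Price and Xun [PX24] bound the error of the final iterate when the top two eigenvalues have a large ratio.

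| Algorithm | Inputs | Memory | Randomness | Regret |
|---|---|---|---|---|
| Biological Oja's rule (this work) | acute | $O(n)$ | none | $\sqrt{2L\log n}+\frac12\log n$ |
| ML Oja's rule [Gar23] | commuting, fixed in advance | $O(n)$ | random start | $O(\sqrt{T\log n})$ |
| ML Oja's rule [Zhe26] | any, fixed in advance | $O(n)$ | random start | $\Omega(T)$ |
| [Lin26] | any, fixed in advance | $O(n)$ | randomized | nearly optimal |
| Matrix multiplicative weights [WK08] | any | $O(n^2)$ | randomized | $O(\sqrt{T\log n})$ |

**Matrix inequalities and positive systems.** The general many-matrix Golden–Thompson inequality of [SBT17] inserts complex powers into the product, so it does not give (1.1). For entrywise nonnegative vectors, (1.1) can be derived from the classical variational formula for the Perron eigenvalue [DV75]. That case is related to the principle that variation in time raises a principal eigenvalue [HSV01]. To our knowledge, the inequality for acute vectors is new, as are its consequences for Oja's rule. Section 8 uses the Cauchy–Schwarz step behind the variational formula, together with two ideas from online learning: squaring the weights [AW20] and giving each expert its own learning rate [GSE14].

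## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(M)$ for the spectral radius, and $\hat w=w/\|w\|$. Logarithms are natural unless a base is shown. We use Gelfand's formula $\rho(M)=\lim_N\|M^N\|^{1/N}$. We also use the Perron–Frobenius theorem: a symmetric matrix with positive entries has a top eigenvector with positive entries.

### 2.2 Kernel toolbox

The next lemma restates the known value $1+\ell/2$ of the magnitude of an interval [LW13].

**Lemma 2.1.** *Every finite signed measure $\nu$ on $[0,\ell]$ satisfies*
$$
\iint e^{-|a-b|}\,d\nu(a)\,d\nu(b)\ \ge\ \frac{2}{2+\ell}\,\nu([0,\ell])^2 .
$$

*Proof.* Let $K(\nu,\mu)=\iint e^{-|a-b|}d\nu(a)d\mu(b)$. This form is positive semidefinite, because $e^{-|a-b|}=2\int_{\mathbb R}e^{a-s}\mathbf 1_{s\ge a}\,e^{b-s}\mathbf 1_{s\ge b}\,ds$.

Let $\mu$ be Lebesgue measure on $[0,\ell]$ plus a unit mass at each endpoint. Direct integration gives $\int e^{-|a-b|}d\mu(b)=2$ for every $a\in[0,\ell]$. Hence $K(\nu,\mu)=2\nu([0,\ell])$ and $K(\mu,\mu)=2(2+\ell)$. The claim follows from $K(\nu,\mu)^2\le K(\nu,\nu)K(\mu,\mu)$. ∎

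### 2.3 ODE toolbox

**Lemma 2.2.** *Let $z:[0,\tau]\to\mathbb R^n$ be a step function whose values form an acute set. Let $W_u'=zz^\top W_u$ with $W_u(0)=u$, and let $Y_u=\langle z,W_u\rangle$. Then*
$$
Y_u(t)=\langle z(t),u\rangle+\int_0^t\langle z(t),z(s)\rangle Y_u(s)\,ds,\tag{2.1}
$$
$$
\|W_u(t)\|^2=\|u\|^2+2\int_0^tY_u(s)^2ds.\tag{2.2}
$$
*If $|\langle z(t),u\rangle|\le\langle z(t),v\rangle$ for all $t$, then $|Y_u|\le Y_v$.*

*Proof.* Integrating $W_u'=Y_uz$ gives (2.1), and integrating $(\|W_u\|^2)'=2Y_u^2$ gives (2.2). Equation (2.1) is a Volterra equation with a bounded nonnegative kernel. Its solution is a convergent Neumann series, and the comparison holds term by term. ∎

## 3 Analyzing the Continuous Version on Acute Inputs

The continuous Oja's rule $w'=y(z-yw)$, with $y=\langle z,w\rangle$ and a unit start $u$, has the solution $w=W_u/\|W_u\|$. Its total gain $\int y^2$ equals $\log\|W_u\|$. In this section we bound this growth from below.

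**Theorem 3.1 (Product inequality).** *Let $\{z_1,\dots,z_m\}$ be acute, let $M=e^{z_mz_m^\top}\cdots e^{z_1z_1^\top}$, and let $\Lambda=\lambda_{\max}(\sum_iz_iz_i^\top)$. Then*
$$
\|M\|\ge\rho(M)\ge e^{\Lambda}.
$$

*Proof.* We may assume that all inner products $\langle z_i,z_j\rangle$ are positive. Indeed, append a coordinate equal to $\epsilon$ to every $z_i$ and let $\epsilon\to0$. The product tends to $M\oplus1$, whose spectral radius is $\rho(M)$ because $\det M\ge1$.

Let $p$ be a positive top eigenvector of the Gram matrix, and let $v$ be the normalization of $\sum_ip_iz_i$. Then $v$ is a top eigenvector of $\sum_iz_iz_i^\top$, and the numbers $c_i=\langle z_i,v\rangle$ satisfy
$$
c_i>0,\qquad\sum_ic_i^2=\Lambda,\qquad\sum_ic_iz_i=\Lambda v.\tag{3.1}
$$

*Step 1: Heights.* Fix $N\ge1$. Let $z(t)$, for $t\in[0,mN]$, run through $z_1,\dots,z_m$ a total of $N$ times, holding each value for one unit of time. Put $c(t)=\langle z(t),v\rangle$ and $Y=Y_v$.

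Lemma 2.2 with $u=0$ gives $Y\ge0$, so $Y\ge c$ by (2.1). By (2.2), $\|W_v(t)\|\le\|W_v(mN)\|\le\|M^N\|$. Thus the height $H(t)=\log(Y(t)/c(t))$ lies in $[0,\ell]$, where
$$
\ell=\log\|M^N\|+\log\max_i\frac{\|z_i\|}{c_i}.
$$

*Step 2: Forgetting the order.* Multiply (2.1) by $c(t)e^{-H(t)}$ and integrate over $t$. The left side becomes $\int c^2=N\Lambda$. Dropping the first term on the right, which is positive, we get
$$
\begin{aligned}
N\Lambda&\ge\iint_{s<t}c(s)c(t)\langle z(s),z(t)\rangle\,e^{H(s)-H(t)}\,ds\,dt\\
&\ge\frac12\iint_{[0,mN]^2}c(s)c(t)\langle z(s),z(t)\rangle\,e^{-|H(s)-H(t)|}\,ds\,dt .
\end{aligned}\tag{3.2}
$$
The second inequality uses acuteness and $e^{a}\ge e^{-|a|}$, followed by symmetry in $s$ and $t$.

*Step 3: The heights spread out.* For each coordinate $j$, let $\nu_j$ be the image under $H$ of the signed measure $c(t)z(t)_j\,dt$. The last double integral in (3.2) equals $\sum_j\iint e^{-|a-b|}d\nu_j(a)d\nu_j(b)$. By Lemma 2.1 and (3.1),
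$$
N\Lambda\ge\frac1{2+\ell}\Big\|\int c(t)z(t)\,dt\Big\|^2=\frac{(N\Lambda)^2}{2+\ell}.
$$
Hence $\ell\ge N\Lambda-2$. Dividing by $N$ and applying Gelfand's formula gives $\log\rho(M)\ge\Lambda$. ∎

Any starting vector with a margin achieves this growth, up to the margin itself.

**Lemma 3.2.** *In the setting of Theorem 3.1, if a unit vector $w$ has margin $\alpha$ on $\{z_i\}$, then $\|Mw\|\ge\alpha\|M\|\ge\alpha e^\Lambda$.*

*Proof.* Let $z(t)$ run once through $z_1,\dots,z_m$. For every unit vector $u$, we have $|\langle z(t),u\rangle|\le\|z(t)\|\le\langle z(t),w/\alpha\rangle$. Lemma 2.2 gives $|Y_u|\le Y_w/\alpha$, and so
$$
\|Mu\|^2=1+2\int Y_u^2\le\alpha^{-2}\Big(1+2\int Y_w^2\Big)=\alpha^{-2}\|Mw\|^2 .\qquad∎
$$

## 4 Main Result

We now state the results for the discrete rule in full.

**Theorem 4.1 (Main Theorem).**

- *(Acute inputs) Let $J=\{s+1,\dots,t\}$. If the inputs in $J$ are acute and $w_s$ has margin $\alpha$ on them, then*
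$$
\mathrm{Reg}_J\le(\eta+\eta^2)\Lambda_J+\frac{\log(1/\alpha)}{\eta}.
$$
*Moreover, every acute subset of $\mathbb R^n$ admits a unit vector with margin $n^{-1/2}$.*

- *(Optimality) For every integer $L\ge1$ there is a random finite stream of standard basis vectors with $\Lambda_T=L$ on which every online learner has expected regret $(\gamma_n+o(1))\sqrt L$ as $L\to\infty$. Here $\gamma_n$ is the expected maximum of $n$ independent standard Gaussians, so $\gamma_n/\sqrt{2\log n}\to1$ as $n\to\infty$.*

- *(Non-acute inputs) Let $\mathcal C$ be a convex cone that is neither acute nor a line. There are $c,\eta_0>0$, depending only on $\mathcal C$, with the following property. For every $\eta\le\eta_0$, some periodic stream in $\mathcal C$ has $\liminf_T\mathrm{Reg}_T/T\ge c$ for all $w_0$.*

Theorem 1.4 follows from the first item, because $\mathbf 1/\sqrt n$ has margin $n^{-1/2}$ on $\mathbb R^n_{\ge0}$.

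**Theorem 4.2 (Continual Learning).** *Let $\sigma\in(0,1]$, and suppose that any two vectors $a,b$ among $w_0,x_1,x_2,\ldots$ satisfy $\langle a,b\rangle\ge\sigma\|a\|\|b\|$.*

- *(Every interval) For all intervals $J$, we have $\mathrm{Reg}_J\le(\eta+\eta^2)\Lambda_J+\eta^{-1}\log(1/\sigma)$.*

- *(Every time) Let $A\succeq0$ have top eigenvalue $\lambda_1>0$. Let $\epsilon\in(0,1)$ and $m\in\mathbb N$, put $h=\eta m\lambda_1$, and suppose $\max\{\eta,h\}\le\epsilon$. Let $\ell=\log(e/\sigma)$ and $N=\lceil\sqrt\ell/(\epsilon h)\rceil$. Fix any $t\ge Nm$, and split the last $Nm$ inputs up to time $t$ into $N$ consecutive blocks of length $m$. If every block $B$ satisfies $\|\frac1m\sum_{s\in B}x_sx_s^\top-A\|\le\epsilon\lambda_1$, then*
$$
\hat w_t^\top A\hat w_t\ge\big(1-C\epsilon\sqrt\ell\big)\lambda_1,
$$
*where $C$ is an absolute constant.*

The hypothesis holds if $w_0\ge0$ and $x_{t,i}\ge\sigma\|x_t\|$ for all $t$ and $i$. The second item needs no eigenvalue gap, and the earlier inputs need not be related to $A$.

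**Theorem 4.3 (Synapse-specific learning rates).** *Let the inputs be nonnegative, let $w_0=\mathbf 1/\sqrt n$, and let*
$$
w_{t,i}=w_{t-1,i}+\eta_iy_t(x_{t,i}-y_tw_{t-1,i})
$$
*with $\eta_1,\dots,\eta_n>0$. Put $k=1+\lfloor\log_2(\eta_{\max}/\eta_{\min})\rfloor$ and suppose $\eta_{\max}\le1/(15k)$. Then for all $T$,*
$$
\mathrm{Reg}_T\le6\eta_{\max}\Lambda_T+\frac{\log n}{2\eta_{\min}}.
$$

**Proof structure.** Section 5 rewrites the biological rule as a product of exponentials. Section 6 combines this with Section 3 to prove the first two items of Theorem 4.1 and all of Theorem 4.2. Section 7 treats non-acute cones. Section 8 proves Theorem 4.3 and can be read independently.

## 5 Preprocessing

The two lemmas of this section hold for arbitrary inputs of norm at most one.

### 5.1 The norm of the weights

**Lemma 5.1.** *For all $t$, we have $w_t\ne0$ and $\|w_t\|^2\le1+\eta/2$.*

*Proof.* We use induction. Let $r=\|w_{t-1}\|^2$ and $y=y_t$, so that $y^2\le r\le1.05$. Then
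$$
\|w_t\|^2=r+2\eta y^2(1-r)+\eta^2y^2\big(\|x_t\|^2-(2-r)y^2\big)\le r+2\eta y^2\big(1+\tfrac\eta2-r\big).
$$
Since $2\eta y^2\le1$, this is at most $1+\eta/2$. Also $w_t=((1-\eta y^2)I+\eta x_tx_t^\top)w_{t-1}$, and this matrix is positive definite. ∎

### 5.2 A reduction to a product of exponentials

Define $\tilde\eta_t=\eta/(1-\eta y_t^2)$ and $G_t=I+\tilde\eta_tx_tx_t^\top$. Then
$$
w_t=(1-\eta y_t^2)\,G_tw_{t-1},\qquad\eta\le\tilde\eta_t\le\eta(1+2\eta).\tag{5.1}
$$

**Lemma 5.2.** *We have $G_t=\exp(\theta_tx_tx_t^\top)$ for some $\theta_t\ge\eta/(1+\eta/2)$. Moreover,*
$$
\eta q_t-\tfrac12\eta^2\ \le\ \log\|G_t\hat w_{t-1}\|\ \le\ \eta\big(1+\tfrac\eta2\big)(1+\eta^2)\,q_t .
$$

*Proof.* The case $x_t=0$ is trivial. Otherwise, concavity of the logarithm gives
$$
\theta_t=\frac{\log(1+\tilde\eta_t\|x_t\|^2)}{\|x_t\|^2}\ge\log(1+\eta)\ge\frac{\eta}{1+\eta/2}.
$$
The lower bound follows from $\|G_t\hat w_{t-1}\|\ge\hat w_{t-1}^\top G_t\hat w_{t-1}\ge1+\eta q_t$ and $q_t\le1$.

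For the upper bound, let $b=\eta(1+\eta/2)q_t\le1.05\eta$. Lemma 5.1 gives $\eta y_t^2\le b$, so
$$
\|G_t\hat w_{t-1}\|^2\le1+\frac{2\eta q_t}{1-b}+\frac{\eta^2q_t}{(1-b)^2}=\frac{1+b}{1-b}\Big(1+\frac{\eta^2q_tb}{1-b^2}\Big).
$$
Using $\frac12\log\frac{1+b}{1-b}\le b+\frac{b^3}{3(1-b^2)}$ and $\eta\le0.1$, we obtain
$$
\log\|G_t\hat w_{t-1}\|\le b+\frac{b^3/3+\eta^2b/2}{1-b^2}\le(1+\eta^2)\,b.\qquad∎
$$

## 6 Acute Inputs: Learning in Any Order

### 6.1 The regret bound

*Proof of Theorem 4.1 (Acute inputs).* Fix the numbers $\theta_j$ at their values along the actual trajectory. The vectors $z_j=\sqrt{\theta_j}\,x_j$, for $j\in J$, are acute, and $\hat w_s$ has margin $\alpha$ on them. By (5.1), $\hat w_j$ is the normalization of $G_j\hat w_{j-1}$. Lemma 3.2 therefore gives
$$
\sum_{j\in J}\log\|G_j\hat w_{j-1}\|=\log\|G_t\cdots G_{s+1}\hat w_s\|\ \ge\ \frac{\eta\,\Lambda_J}{1+\eta/2}-\log\frac1\alpha.\tag{6.1}
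$$
Combining this with Lemma 5.2,
$$
\sum_{j\in J}q_j\ge\frac{\Lambda_J}{(1+\eta/2)^2(1+\eta^2)}-\frac{\log(1/\alpha)}\eta\ge(1-\eta-\eta^2)\Lambda_J-\frac{\log(1/\alpha)}\eta .
$$

It remains to find a vector with margin $n^{-1/2}$ on an acute set $X$, which we may assume contains a nonzero vector. Let $U$ be the closure of $\{\hat x:x\in X,\ x\neq0\}$, and let $p$ be the point of least norm in the convex hull of $U$. By acuteness, any convex combination $\sum_ia_iu_i$ of points of $U$ has squared norm at least $\sum_ia_i^2$. In particular $p\ne0$.

By minimality, $\langle p,u\rangle\ge\|p\|^2$ for all $u\in U$. Hence $p$ is a convex combination of points of $U$ in the hyperplane $\langle p,\cdot\rangle=\|p\|^2$. By Carathéodory's theorem $n$ such points suffice, so $\|p\|^2\ge1/n$. Thus $\langle\hat p,u\rangle\ge\|p\|\ge n^{-1/2}$ for all $u\in U$. ∎

### 6.2 Optimality

We use the usual random construction from prediction with expert advice.

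*Proof of Theorem 4.1 (Optimality).* Draw the inputs independently and uniformly from $\{e_1,\dots,e_n\}$. Stop at the first time $T\le nL$ at which some vector has appeared $L$ times, so that $\Lambda_T=L$. Any unit vector gains $1/n$ in conditional expectation at each step. The expected regret is therefore $L-\mathbb E[T]/n$.

Generate the stream by merging $n$ independent Poisson processes of rate one. The $T$-th arrival occurs at time $\min_i\Gamma_i$, where the $\Gamma_i$ are independent Gamma variables with mean and variance $L$. The waiting times have mean $1/n$ and are independent of the labels, so $\mathbb E[T]/n=\mathbb E\min_i\Gamma_i$. The expected regret is thus
$$
\sqrt L\;\mathbb E\max_i\frac{L-\Gamma_i}{\sqrt L}.
$$
The expectation tends to $\gamma_n$ by the central limit theorem, since bounded second moments give uniform integrability. ∎

### 6.3 Continual learning

We first observe that a large learning rate does not by itself keep a neuron adaptable. Start from $(1,1)/\sqrt2$, present $e_1$ for $T$ steps, and then present $e_2$. By (5.1), the ratio $w_{t,2}/w_{t,1}$ shrinks by a factor of at least $1+\eta$ in each step of the first phase. It grows by a factor of at most $(1+\eta)^2$ in each step of the second. Hence $q_t\le1/2$ for at least $\lfloor T/2\rfloor$ steps after the change.

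The same argument applies to any nonincreasing schedule bounded by $0.1$, including schedules of order $1/\log t$ as in [CW20]. Theorem 4.2 shows that a small overlap between inputs removes this effect.

*Proof of Theorem 4.2.* By (5.1), each $w_s$ is a combination $\sum_ia_ib_i$ with $a_i\ge0$ and $b_i\in\{w_0,x_1,\dots,x_s\}$. For any input $x$,
$$
\langle w_s,x\rangle\ge\sigma\|x\|\sum_ia_i\|b_i\|\ge\sigma\|x\|\|w_s\| .
$$
Thus every $w_s$ has margin $\sigma$, and the first item follows from Theorem 4.1.

We turn to the second item. All implicit constants below are absolute. We may assume that $\epsilon$ is below a small constant, since otherwise the claim is trivial for large $C$. Put $\bar A=A/\lambda_1$. Let $u_0,\dots,u_N$ be the normalized weights at the block boundaries, so that $u_N=\hat w_t$. Let $R_k=u_k^\top\bar Au_k$, and let $M_k$ be the product of the matrices $G_s$ over block $k$.

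*Step 1: Each block is close to one step on $\bar A$.* Let $Z$ have rows $\sqrt{\tilde\eta_s}\,x_s^\top$ for $s$ in the block, and let $F$ be the strictly lower triangular part of $ZZ^\top$. Expanding the product gives
$$
M_k=I+Z^\top(I+F+F^2+\cdots)Z .
$$
By (5.1) and the hypothesis on the block, $\|Z^\top Z-h\bar A\|=O(h\epsilon)$. Acuteness gives $0\le F\le ZZ^\top$ entrywise, so $\|F\|\le\|ZZ^\top\|=O(h)$. Since $h\le\epsilon$,
$$
M_k=I+h(\bar A+E_k),\qquad\|E_k\|=O(\epsilon).
$$

*Step 2: Some iterate is good.* Step 1 gives $\log\|M_ku_{k-1}\|\le h(R_{k-1}+O(\epsilon))$. The whole window $J$ has $\Lambda_J\ge Nm\lambda_1(1-\epsilon)$. By (6.1), these logarithms therefore sum to at least $Nh(1-2\epsilon)-\ell$. Hence some $k<N$ satisfies
$$
R_k\ge1-O(\epsilon)-\frac{\ell}{Nh}\ge1-O(\epsilon\sqrt\ell).
$$

*Step 3: Later blocks lose little.* For any block $j$, write $u=u_{j-1}$, $R=R_{j-1}$, $g=(\bar A-RI)u$ and $d=g+E_ju$. Then $g\perp u$ and $M_ju=(1+hR)u+hd$. Using $\bar A-RI\succeq-I$ and $h\le1$,
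$$
\begin{aligned}
(R_j-R)\|M_ju\|^2&=2h(1+hR)\langle g,d\rangle+h^2d^\top(\bar A-RI)d\\
&\ge h(1+hR)\big(2\langle g,d\rangle-\|d\|^2\big)\\
&=h(1+hR)\big(\|g\|^2-\|E_ju\|^2\big).
\end{aligned}
$$
Since $\|M_ju\|\ge1$, we get $R_j\ge R_{j-1}-O(h\epsilon^2)$. The total loss over the window is $O(Nh\epsilon^2)=O(\epsilon\sqrt\ell)$. Together with Step 2, this gives $R_N\ge1-O(\epsilon\sqrt\ell)$. ∎

## 7 Non-Acute Inputs: Linear Regret From Every Start

As in [Zhe26], we build a cycle over which the matrix product favors no direction, although the sum of the inputs does. The additional point is that such a cycle fits inside any sector wider than $90^\circ$.

*Proof of Theorem 4.1 (Non-acute inputs).* The cone contains two linearly independent vectors with negative inner product. Indeed, if a given obtuse pair is collinear, we add to one of its members a small vector of $\mathcal C$ outside their line.

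Let $P$ be the plane that the two vectors span. In suitable orthonormal coordinates on $P$, the cone contains unit vectors $p_1,p_2,p_3$ at angles $0,\phi,-\phi$, for some $\phi\in(\pi/4,\pi/2)$. The matrices $p_ip_i^\top$ form a basis of the symmetric $2\times2$ matrices, and
$$
I=(1-\cot^2\phi)\,p_1p_1^\top+\frac{p_2p_2^\top+p_3p_3^\top}{2\sin^2\phi}\tag{7.1}
$$
has positive coefficients in this basis.

*The cycle.* Let $S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. By the polar decomposition, there is a symmetric traceless $S_3$ such that $e^{S_3}e^{S_2}e^{S_1}$ is orthogonal. It satisfies $e^{-2S_3}=e^{S_2}e^{2S_1}e^{S_2}$, which has trace $2\cosh^22$. If $S_1+S_2+S_3$ were zero, this trace would be $2\cosh(2\sqrt2)$, which is smaller. The sum is therefore nonzero and traceless, so
$$
\mu:=\lambda_{\max}(S_1+S_2+S_3)>0 .
$$

*The stream.* By (7.1), for large enough $\kappa>0$ we can write $S_j+\kappa I=\sum_i\beta_{ji}p_ip_i^\top$ with all $\beta_{ji}>0$. Let $\beta\ge1$ be an upper bound on these coefficients. Put $m=\lceil\beta/\eta\rceil$ and
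$$
x^{(j,i)}=\sqrt{\beta_{ji}/(\eta m)}\;p_i .
$$
These vectors lie in $\mathcal C$ and have norm at most one. One period consists of $m$ copies of the triple $x^{(j,1)},x^{(j,2)},x^{(j,3)}$, for $j=1,2,3$ in turn. Over a period, $\eta\sum x_tx_t^\top$ equals $3\kappa I+S_1+S_2+S_3$ on $P$. So one fixed direction gains $(3\kappa+\mu)/\eta$ in every period.

*The gain of the rule.* Implicit constants now depend only on $\mathcal C$. By (5.1), whatever the weights are, the product of the $G_t$ over a triple equals $e^{(S_j+\kappa I)/m}+O(\eta^2)$ on $P$. A period has $O(1/\eta)$ such factors, each of norm $1+O(\eta)$. Their product is therefore $e^{3\kappa}e^{S_3}e^{S_2}e^{S_1}+O(\eta)$ on $P$, and it is the identity on $P^\perp$. Its norm is at most $e^{3\kappa+O(\eta)}$.

Summing the lower bound of Lemma 5.2 over the $9m$ steps of a period gives $\eta\sum q_t\le3\kappa+O(\eta)$. For small $\eta$, each period thus adds at least $\mu/(2\eta)$ to the regret. Since $9m\le18\beta/\eta$, we may take $c=\mu/(36\beta)$. ∎

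## 8 Nonnegative Inputs: One Learning Rate per Synapse

The ML Oja's rule does not tolerate unequal rates. Take $D=\mathrm{diag}(\eta,\eta/2)$ and the constant input $x=(1,1)/\sqrt2$. From $w_0=x$, the update $w_t\propto(I+Dxx^\top)w_{t-1}$ converges to the direction of $Dx$. Hence $q_t\to9/10$ for every $\eta$, and the regret is linear.

*Proof of Theorem 4.3.* Write $\eta=\eta_{\max}$. We consider one step $w\to w'$ with input $x$, output $y$ and gain $q$. For a set $S$ of synapses let $r_S=\sum_{i\in S}w_i^2$, and let $r=\|w\|^2$. If $w$ is positive, then $0\le\sum_{i\in S}x_iw_i\le y$, and so
$$
\begin{aligned}
\sum_{i\in S}\frac{w_i'^2-w_i^2}{\eta_i}&=2y\sum_{i\in S}w_i(x_i-yw_i)+y^2\sum_{i\in S}\eta_i(x_i-yw_i)^2\\
&\le y^2\big(2-2r_S+\eta(1+y^2r_S)\big).
\end{aligned}\tag{8.1}
$$

*Step 1: The weights stay positive and bounded.* Partition the synapses into classes $S=\{i:\eta_S/2<\eta_i\le\eta_S\}$, where $\eta_S=2^{-j}\eta$ and $0\le j<k$. Let
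$$
Q_S=\sum_{i\in S}\frac{\eta_S}{\eta_i}w_i^2\in[r_S,2r_S].
$$
We claim that $w$ is always positive and that $Q_S\le3$ for every class. This is true at time zero. If it is true before a step, then
$$
\eta y^2\le\eta r\le3k\eta\le\tfrac15.\tag{8.2}
$$
Thus $w_i'\ge(1-\eta y^2)w_i>0$. By (8.1),
$$
Q_S'-Q_S\le\eta_Sy^2(2.7-1.8r_S)\le0.9\,\eta_Sy^2(3-Q_S),
$$
and so $Q_S'\le3$.

*Step 2: The potential.* Let $v$ be a unit top eigenvector of $\sum_{t\le T}x_tx_t^\top$. We may take $v\ge0$, since taking absolute values of its entries cannot decrease any $\langle v,x_t\rangle^2$. With $0\log0=0$, define
$$
V(w)=\sum_i\frac1{2\eta_i}\Big(v_i^2\log\frac{v_i^2}{w_i^2}-v_i^2+w_i^2\Big).
$$
Every summand is nonnegative. Hence $V\ge0$, and
$$
V(w_0)\le\frac1{2\eta_{\min}}\sum_iv_i^2\log(nv_i^2)\le\frac{\log n}{2\eta_{\min}}.
$$

*Step 3: One update.* A zero input changes nothing, so assume $x\ne0$ and hence $y>0$. We apply $\log(w_i'/w_i)\ge(w_i'-w_i)/w_i'$ and then the Cauchy–Schwarz inequality:
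$$
\sum_i\frac{v_i^2}{\eta_i}\log\frac{w_i'}{w_i}\ \ge\ y\sum_i\frac{v_i^2x_i}{w_i'}-y^2\sum_iv_i^2\frac{w_i}{w_i'}\ \ge\ \frac{y\langle v,x\rangle^2}{\langle x,w'\rangle}-\frac{y^2}{1-\eta y^2}.
$$
Here $\langle x,w'\rangle\le(1+\eta)y$, and (8.2) gives $(1-\eta y^2)^{-1}\le1+\frac54\eta r$. Now use (8.1) with $S=\{1,\dots,n\}$, together with $y^2=qr\le r$. This gives
$$
V(w)-V(w')\ge\frac{\langle v,x\rangle^2}{1+\eta}-q\cdot r\Big(2-r+\tfrac54\eta r+\tfrac\eta2(1+r^2)\Big).
$$
The coefficient of $q$ equals
$$
1-(r-1)^2+\tfrac94\eta r^2+\tfrac12\eta r(r-1)^2 .
$$
Since $r^2\le2+2(r-1)^2$, $\eta\le1/15$ and $\eta r\le1/5$, this is at most $1+5\eta$.

Summing over $t\le T$, we obtain
$$
(1+5\eta)\sum_{t\le T}q_t\ge\frac{\Lambda_T}{1+\eta}-\frac{\log n}{2\eta_{\min}}.
$$
The theorem follows because $(1+\eta)^{-1}(1+5\eta)^{-1}\ge1-6\eta$. ∎

## 9 Conclusions and Future Directions

We determined the convex cones of inputs on which the biological Oja's rule learns in any order. Firing rates form such a cone. There the unmodified rule attains the optimal regret with no randomness and with linear time and memory.

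### 9.1 Biological aspects

Our results concern the uncentered second moment of the inputs. Subtracting a mean generally destroys acuteness, so for centered signals the stochastic theory of [CW20] remains the relevant one. It would be interesting to know what survives in circuits with inhibition, or with several output neurons.

### 9.2 Algorithmic aspects

Theorem 4.1 starts from a vector with a margin, which requires some knowledge of the input cone. We do not know whether a uniformly random start suffices for the biological rule on an unknown acute cone, when the stream is fixed in advance. The obstacle is that the matrices $G_t$ depend on the start. Another open problem is to determine how fast the regret per step grows as the opening angle of the cone passes $90^\circ$.
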